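# ESTIMATION OF THE MODE WHEN THE DATA CHOOSE THE WINDOW

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

One can locate the peak of a distribution by moving a window until it covers as many observations as possible. In several dimensions no particular shape of window suggests itself, and it is tempting to let the same count select the shape. The shape is then an infinite-dimensional parameter which is estimated slowly, and one might expect the position to be estimated just as slowly.

Let $X_1,\dots,X_n$ be independent with density $f$ on $R^d$. For a kernel $K$ with values in $[0,1]$, put

$$g_K(x)=\int K(x-y)f(y)\,dy,\qquad h_K(x)=\frac1n\sum_{i=1}^nK(x-X_i). \tag{1.1}$$

Chernoff [6] called the maximizer $\tilde x_K$ of $g_K$ the mode with respect to $K$, and estimated it by the maximizer of $h_K$. He found an error of order $n^{-1/2}$ for smooth $K$, and of order $n^{-1/3}$ for the *naive estimator*, whose kernel is the indicator of an interval. We study the pair $(\hat K,\hat x)$ which maximizes $h_K(x)$ over all $x$ and all $K$ in a family $\mathcal K$. The functions $K_x(y)=K(x-y)$ will be called windows.

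The richness of a family $\mathcal F$ of windows is measured by

$$\Delta_n=E\sup_{k\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_ik(X_i)\Big|, \tag{1.2}$$

where the $\sigma_i$ are independent random signs. Write $P$ and $P_n$ for the true and sample distributions; then $E\sup|P_nk-Pk|\le2\Delta_n$. If a family of sets can be covered, for each $\epsilon$, by $\exp(A\epsilon^{-\kappa})$ brackets of probability at most $\epsilon$, then (see [9], [11])

$$\Delta_n=O(n^{-1/2}),\quad O(n^{-1/2}\log n),\quad O(n^{-1/(1+\kappa)}) \tag{1.3}$$

for $\kappa<1$, $\kappa=1$, $\kappa>1$ respectively, with constants depending only on $A$ and $\kappa$. For convex subsets of a bounded region and a bounded density, $\kappa=(d-1)/2$.

Kim and Pollard [13] extended the cube root theory to finitely many parameters, and Berthet and Einmahl [2] extended it to suitably small families of sets. Sager [19] and Hartigan [12] proposed searching over all convex sets. For such large families the bounds known to us concern the whole set. For the excess mass form of the estimator, Polonik [17] obtained $n^{-1/(3+\kappa)}$ when $\kappa<1$ and $n^{-1/(2+2\kappa)}$ when $\kappa>1$. Both are slower than $n^{-1/3}$. The semiparametric theory of [7] obtains its rates from bounds on the increments of the empirical process which are uniform in the nuisance parameter. When that parameter is the boundary of the window, such bounds deteriorate as the family grows.

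Our main result is that the position does not share this deterioration. Suppose that $f$ has a well separated, nondegenerate mode, and that the kernels have a common integral, small support and uniformly bounded variation. (For sets, variation means perimeter.) If $\Delta_n\to0$, then

$$\hat x-\tilde x_{\hat K}=O_p(n^{-1/3}+\Delta_n). \tag{1.4}$$

Thus Chernoff's rate holds, without a logarithm, for every such family with $\kappa\le2$. This range includes many families for which the empirical process does not converge.

The method also applies to fixed targets. Take the convex set of given volume which contains the most observations, and suppose that $f$ has a smooth, positively curved convex level set of that volume, with nonzero gradient on its boundary. We show that the centroids of the two sets differ by $O_p(n^{-1/3})$ for $d\le5$ and by $O_p(n^{-2/(d+1)})$ for $d\ge5$. The second bound cannot be improved in general. Hence the cube root rate holds for all such densities exactly when $d\le5$.

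These results rest on an inequality for the difference of two maxima, derived in section 4, in which entropy plays no part. We begin with the Gaussian white noise version of the problem. There the term $\Delta_n$ is absent, and the rate $n^{-1/2}$ for smooth kernels is preserved as well.

Our results concern rates and tail probabilities, not limit distributions. They hold for any choice among the maximizers. We assume the usual measurability of suprema, and $c$ and $C$ denote positive constants which may change from line to line. The standard symmetrization, contraction and bounded differences inequalities may be found in [3].

## 2. Selection of the kernel in Gaussian noise

In this section the kernels are defined on the unit torus, $Z$ is white noise, and

$$h_K(x)=g_K(x)+n^{-1/2}Z(K_x),\qquad \omega(t)=\sup_{K\in\mathcal K}\ \sup_{|s|\le t}\|K_s-K_0\|_2 . \tag{2.1}$$

We shall translate the noise, leave the drift in place, and compare the two maxima. Such translations are familiar in the study of random environments; see [8]. What we need is a bound on the difference of the maxima which does not depend on the size of $\mathcal K$.

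First let $Z$ be a standard normal vector, and let $M(z)=\max_j(k_j\cdot z+c_j)$ be a maximum of finitely many affine functions. Let $\tau$ be an orthogonal map which is a direct sum of plane rotations and an identity. Taking the angles in $[-\pi,\pi]$, we can write $\tau=e^A$, where $A$ is antisymmetric and $|Ak|\le\frac\pi2|\tau k-k|$ for every $k$.

Replace $M$ temporarily by $\beta^{-1}\log\sum_j\exp\{\beta(k_j\cdot z+c_j)\}$. Its gradient lies in the convex hull of the $k_j$, and its Hessian $H$ is nonnegative definite. For $u=A\nabla M$, two integrations by parts give Stein's second order formula [1],

$$E(Z\cdot u-\operatorname{div}u)^2=E|u|^2+E\operatorname{tr}(AHAH). \tag{2.2}$$

Here $\operatorname{div}u=\operatorname{tr}(AH)=0$. Since $H^{1/2}AH^{1/2}$ is antisymmetric, the trace of its square is nonpositive. Therefore $E(Z\cdot u)^2\le\max_j|Ak_j|^2$.

As in the rotation argument of Maurey and Pisier [16], write

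$$M(\tau Z)-M(Z)=\int_0^1\nabla M(e^{sA}Z)\cdot Ae^{sA}Z\,ds .$$

For each $s$ the integrand is distributed as $-Z\cdot u(Z)$. Letting $\beta\to\infty$, we obtain

$$\{E[M(\tau Z)-M(Z)]^2\}^{1/2}\le\frac\pi2\max_j|\tau k_j-k_j|. \tag{2.3}$$

A translation of the torus rotates each pair of real Fourier coefficients. Hence (2.3) applies to finitely many windows with truncated Fourier series. We may remove the truncation and then pass to countably many windows by Fatou's lemma.

Let $e$ be a unit vector. Let $M$ be the maximum of $\sqrt n\,g_K(x)+Z(K_x)$, and let $M'$ be the supremum of $\sqrt n\,g_K(x)+Z(K_{x-te})$. Evaluating the latter at $(\hat K,\hat x+te)$ gives

$$\sqrt n\,[g_{\hat K}(\hat x+te)-g_{\hat K}(\hat x)]\le M'-M. \tag{2.4}$$

By (2.3), the right side has root mean square at most $\frac\pi2\omega(t)$. Applying Taylor's formula on the left, for both $e$ and $-e$, we arrive at

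**THEOREM 1.** *Suppose that the process (2.1) is separable and attains a finite maximum at $(\hat K,\hat x)$, and that $|\partial_e^2g_K|\le c$ for all $K\in\mathcal K$. Then for every $t>0$,*

$$\{E[\partial_eg_{\hat K}(\hat x)]^2\}^{1/2}\le ct+\frac{3\,\omega(t)}{t\sqrt n}. \tag{2.5}$$

If the gradients of the kernels are bounded in $L^2$, then $\omega(t)\le Ct$, and letting $t\to0$ gives $O(n^{-1/2})$. For sets of bounded perimeter, $\omega(t)^2\le Ct$, and $t=n^{-1/3}$ gives $O(n^{-1/3})$. Both orders are the same as for a single kernel.

## 3. The naive estimator

We return to a sample, at first on an arbitrary space, with density $f$ relative to some measure. Let $\mathcal F$ be a family of functions with values in $[0,1]$, and let $J$ be a real penalty on $\mathcal F$, bounded below. Let $\hat k$ maximize $P_nk-J(k)$, and put

$$G(k)=Pk-J(k),\qquad M(x_1,\dots,x_n)=\sup_{k\in\mathcal F}\Big\{\sum_ik(x_i)-nJ(k)\Big\}.$$

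We use the following fact, which is proved in section 4. Suppose that the pairs $(X_i,Y_i)$ are independent and that $Y_i$ has the same distribution as $X_i$. Put

$$D=M(Y)-M(X),\qquad \Gamma=\sup_{k\in\mathcal F}\sum_i|k(X_i)-k(Y_i)|. \tag{3.1}$$

Then

$$Ee^{sD}\le\exp(10s^2E\Gamma)\qquad\text{for }|s|\le\tfrac14 . \tag{3.2}$$

Let $\phi$ be a bimeasurable bijection of the sample space, and suppose that $\phi^{-1}(X_1)$ has density $f_\phi$. The map $\phi$ moves the window $k$ to $k\circ\phi^{-1}$. The next lemma says that a movement of size $t$, specified in advance, is unlikely to improve the selected window by more than $O(t^2)$.

**LEMMA 1.** *Let $L\ge1$ and $\Delta_n\le t\le1$. Suppose that*

$$f_\phi\ge(1-Lt)f,\qquad P|k\circ\phi-k|\le Lt\quad\text{for all }k\in\mathcal F. \tag{3.3}$$

*Then, with probability at least $1-3e^{-nt^3}$, every maximizer $\hat k$ for which $\hat k\circ\phi^{-1}\in\mathcal F$ satisfies*

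$$G(\hat k\circ\phi^{-1})-G(\hat k)\le20Lt^2. \tag{3.4}$$

**PROOF.** Put $\alpha=(1-f_\phi/f)^+$, so that $0\le\alpha\le Lt$. Let $Q$ be the distribution with density proportional to $(f_\phi-f)^+$; it may be arbitrary if $f_\phi=f$. Independently for each $i$, let $X_i'=X_i$ with probability $1-\alpha(X_i)$, and otherwise draw $X_i'$ from $Q$. Then $X_i'$ has density $f_\phi$, and $Y_i=\phi(X_i')$ has density $f$.

For every $k$,

$$E|k(X_i)-k(Y_i)|\le P|k-k\circ\phi|+P\alpha\le2Lt.$$

Symmetrize $\Gamma$, and remove the absolute values by the contraction inequality. This gives

$$E\Gamma\le2nLt+2E\sup_k\sum_i\sigma_i[k(X_i)-k(Y_i)]\le2nLt+4n\Delta_n\le6nLt.$$

By Jensen's inequality, (3.2) also holds with $E(D\mid X)$ in place of $D$. Taking $s=t/8$, we find

$$P\{E(D\mid X)>16nLt^2\}\le\exp\big(-2nLt^3+\tfrac{60}{64}nLt^3\big)\le e^{-nt^3}. \tag{3.5}$$

On the other hand, $\hat k\circ\phi^{-1}$ is a candidate in $M(Y)$, so

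$$D\ge\sum_i[\hat k(X_i')-\hat k(X_i)]-n[J(\hat k\circ\phi^{-1})-J(\hat k)].$$

Given $X$, the sum has expectation $nP_n[\alpha(Q\hat k-\hat k)]$. For every $k$ we have

$$P[\alpha(Qk-k)]=\int k\,(f_\phi-f)=P(k\circ\phi^{-1})-Pk.$$

It follows that

$$G(\hat k\circ\phi^{-1})-G(\hat k)\le\frac1nE(D\mid X)+[(P-P_n)\alpha]^++\sup_k(P_n-P)(\alpha k). \tag{3.6}$$

By Hoeffding's inequality, the second term exceeds $Lt^2$ with probability at most $e^{-2nt^2}$. By symmetrization and contraction, the third has expectation at most $2Lt\Delta_n$. The bounded differences inequality then shows that it exceeds $3Lt^2$ with probability at most $e^{-2nt^2}$. Together with (3.5), these bounds give (3.4). ∎

Now let $\mathcal F$ consist of all windows $K_x$ with $K\in\mathcal K$ and $x\in R^d$, and let $J=0$. We assume that

$$\int|K(y+s)-K(y)|\,dy\le B|s|\qquad\text{for all }K\in\mathcal K,\ s\in R^d. \tag{3.7}$$

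This holds for indicators of sets with perimeter at most $B$.

**THEOREM 2.** *Assume (3.7).*

*(i) Let $f$ be positive and twice continuously differentiable in a neighborhood of a closed ball $\Omega$. There are $C$ and $t_0>0$, depending only on $f$, $\Omega$ and $B$, such that for $\Delta_n\le t\le t_0$,*

$$P\{\hat K_{\hat x}\text{ vanishes outside }\Omega,\ \ |\nabla g_{\hat K}(\hat x)|>Ct\}\le6d\,e^{-nt^3}. \tag{3.8}$$

*(ii) Let $f$ be twice continuously differentiable near its mode $x_0$, with negative definite Hessian there, and let its supremum outside each neighborhood of $x_0$ be less than $f(x_0)$. Then there is an $a_0>0$, depending only on $f$, with the following property. If all the kernels vanish for $|y|>a_0$ and have the same positive integral, and if $\Delta_n\to0$, then (1.4) holds.*

**PROOF.** (i) Choose a smooth $\chi$ with values in $[0,1]$, equal to 1 on $\Omega$, and with compact support in the given neighborhood. Let $e$ be one of the $2d$ signed coordinate vectors, and put $\phi(y)=y+t\chi(y)e$. For small $t$ this is a diffeomorphism, and

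$$f_\phi=(f\circ\phi)(1+t\,\partial_e\chi)\ge(1-Ct)f.$$

On each line parallel to $e$, the map $\phi$ moves points forward by at most $t$. The integral of $|k\circ\phi-k|$ along the line is therefore at most $t$ times the essential variation of $k$ on that line. By (3.7), these variations integrate to at most $B$. Thus (3.3) holds with a fixed $L$.

If $K_x$ vanishes outside $\Omega$, then $K_x\circ\phi^{-1}=K_{x+te}$ and

$$g_K(x+te)-g_K(x)\ge t\,\partial_eg_K(x)-Ct^2.$$

Lemma 1, applied to each $e$, gives (3.8).

(ii) Let $\Omega$ be a ball about $x_0$, of radius $r$, to which (i) applies and on which the Hessian of $f$ is at most $-cI$. Choose $a_0<r/4$ so that

$$\inf_{|y-x_0|\le a_0}f(y)>\sup_{|y-x_0|\ge r/4}f(y).$$

For $|x-x_0|>r/2$, the difference $g_K(x_0)-g_K(x)$ is then bounded below by a positive constant, uniformly in $K$. Hence every $\tilde x_K$ lies within $r/2$ of $x_0$. Since $E\sup|h_K(x)-g_K(x)|\le2\Delta_n\to0$, so does $\hat x$, with probability tending to one.

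On this smaller ball the Hessian of $g_K$ is at most $-(c\int K)I$. Thus $\tilde x_K$ is unique and $|x-\tilde x_K|\le C|\nabla g_K(x)|$. Now use (3.8) with $t=\Delta_n+zn^{-1/3}$ and $z$ large. ∎

## 4. The difference of two maxima

We now derive (3.2). The notation is that of (3.1), and the only assumptions are that the pairs are independent and that $X_i$ and $Y_i$ have the same distribution. Clearly $|D|\le\Gamma$. The claim is that $D$ is only of order $(E\Gamma)^{1/2}$, as it would be for a single function $k$.

If the pairs were exchangeable, one could condition on the unordered pairs and use concentration for convex functions of random signs. That is not possible here, since in section 3 nearly all the observations are moved in the same direction.

Hold the pairs fixed. For $0\le\theta\le1$, form a mixed sample $X^\theta$ by tossing independent coins, taking $Y_i$ with probability $\theta$ and $X_i$ otherwise. Let $E'$ denote expectation over the coins. Let $\delta_i(\theta)$ be the value of $M(X^\theta)$ with its $i$th entry set to $Y_i$, minus the value with that entry set to $X_i$. Put

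$$m(\theta)=E'M(X^\theta),\qquad d_i=\int_0^1E'\delta_i(\theta)\,d\theta. \tag{4.1}$$

This is Owen's form [15] of the Shapley value; the same averaging occurs in the covariance formula of [5]. Since $m'(\theta)=\sum_iE'\delta_i(\theta)$,

$$D=\sum_id_i. \tag{4.2}$$

Because $X_i$ and $Y_i$ have the same distribution and are independent of the other pairs,

$$E\{d_i\mid(X_j,Y_j),\ j\ne i\}=0. \tag{4.3}$$

Next we bound $\sum|d_i|$. Let $z$ be any mixed sample, and let $z^{(i)}$ be obtained by switching its $i$th entry. Suppose that $k$ attains $M(z)$; if no $k$ does, use near maximizers and pass to the limit. Using this same $k$ as a candidate in $M(z^{(i)})$, $M(X)$ and $M(Y)$, we get

$$\sum_i[M(z)-M(z^{(i)})]^+\le\Gamma,\qquad 2M(z)-M(X)-M(Y)\le\Gamma. \tag{4.4}$$

Put $p(\theta)=\sum_iE'\delta_i(\theta)^+$ and $q(\theta)=\sum_iE'\delta_i(\theta)^-$, so that $m'=p-q$. The variable $\delta_i$ does not depend on the $i$th coin. Averaging the first inequality of (4.4) therefore gives $\theta p+(1-\theta)q\le\Gamma$. Hence

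$$p+q=2[\theta p+(1-\theta)q]+(1-2\theta)m'\le2\Gamma+(1-2\theta)m'.$$

By integration by parts and the second inequality of (4.4),

$$\int_0^1(1-2\theta)m'(\theta)\,d\theta=\int_0^1[2m(\theta)-m(0)-m(1)]\,d\theta\le\Gamma.$$

Consequently

$$\sum_i|d_i|\le3\Gamma. \tag{4.5}$$

Let $D_i$ be the value of $D$ when the $i$th summand is deleted from both maxima, the penalty being unchanged. The deletion lowers each maximum by an amount between 0 and 1, so $|D-D_i|\le1$. By (4.2) and (4.3), for any continuous function $\Psi$,

$$E[D\,\Psi(D)]=\sum_iE\{d_i[\Psi(D)-\Psi(D_i)]\}. \tag{4.6}$$

The choice $\Psi(D)=D$, together with (4.5), gives $ED^2\le3E\Gamma$.

For the exponential bound we use a differential inequality, in the manner of [4]. Put $\Lambda(s)=\log Ee^{sD}$, which is nonnegative because $ED=0$. For $0\le s\le1$ we have $|e^{sD}-e^{sD_i}|\le2se^{sD}$. Thus (4.5) and (4.6) give

$$\Lambda'(s)\le6s\,\frac{E\,\Gamma e^{sD}}{Ee^{sD}}\le6s\,[\log Ee^{\Gamma}+s\Lambda'(s)-\Lambda(s)], \tag{4.7}$$

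where the second step is the variational inequality for relative entropy.

The variable $\Gamma$ is self-bounding: deleting one pair lowers it by an amount in $[0,1]$, and these $n$ amounts sum to at most $\Gamma$. For such a variable $\log Ee^\Gamma\le(e-1)E\Gamma$; see [3, Theorem 6.12]. Hence $(1-6s^2)\Lambda'(s)\le12sE\Gamma$, and so $\Lambda'(s)\le20sE\Gamma$ for $0\le s\le\frac14$. Integrating, and interchanging $X$ and $Y$ for negative $s$, we obtain

**THEOREM 3.** *Let the pairs $(X_i,Y_i)$ be independent, with $Y_i$ distributed as $X_i$. For any family of functions with values in $[0,1]$ and any penalty bounded below, the variables (3.1) satisfy*

$$ED^2\le3E\Gamma,\qquad Ee^{sD}\le\exp(10s^2E\Gamma)\quad\text{for }|s|\le\tfrac14. \tag{4.8}$$

## 5. Windows with a free boundary

The target in (1.4) depends on the selected kernel. To estimate fixed functionals, such as the centroid of a level set, we replace translations by deformations of the boundary.

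Let an observation be $(V,W,S)$, where $V$ is arbitrary, $W$ is real and $S=\pm1$. Let $f_\pm(v,w)$ be its density on $\{S=\pm1\}$ with respect to $\mu(dv)\,dw$, where $\mu$ is a finite measure. Let $\mathcal U$ be a uniformly bounded family of functions of $v$, let $\lambda$ be a constant, and let $\hat u$ maximize

$$\frac1n\sum_iS_i1\{W_i\le u(V_i)\}-\lambda\int u\,d\mu \tag{5.1}$$

over $\mathcal U$. This is the problem of section 3 with $J=\lambda\int u\,d\mu$ and with the indicator functions $k_u=S1\{W\le u(V)\}+1\{S=-1\}$.

Fix $u_0\in\mathcal U$ and $\rho>0$ such that $|u-u_0|\le\rho$ for all $u\in\mathcal U$. Write $w=u_0(v)+y$ and $q(v,y)=f_+(v,w)-f_-(v,w)-\lambda$. For $|y|\le2\rho$, we assume that $f_\pm$ are continuously differentiable in $w$ and that, uniformly in $v$,

$$f_\pm\le C,\quad|\partial_wf_\pm|\le Cf_\pm,\quad y\,q(v,y)\le-cy^2,\quad|q(v,y)+b(v)y|\le Cy^2, \tag{5.2}$$

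where $b(v)=-\partial_yq(v,0)$.

Call a bounded function $\psi(v)$ an *admissible direction* if, for some $\epsilon>0$,

$$(1-t)u+t(u_0\pm\epsilon\psi)\in\mathcal U\qquad\text{for all }u\in\mathcal U,\ 0\le t\le\epsilon. \tag{5.3}$$

When $\mathcal U$ is convex, it is enough that $u_0\pm\epsilon\psi\in\mathcal U$. No smoothness in $v$ is required.

**THEOREM 4.** *Assume (5.2), and let $\psi$ be admissible. There are $C$ and $t_0>0$ such that, for $\Delta_n\le t\le t_0$, with probability at least $1-7e^{-nt^3}$,*

$$\int(\hat u-u_0)^2d\mu\le Ct\qquad\text{and}\qquad\Big|\int\psi\,b\,(\hat u-u_0)\,d\mu\Big|\le Ct. \tag{5.4}$$

*In particular, if $\Delta_n\to0$, both integrals are $O_p(n^{-1/3}+\Delta_n)$.*

**PROOF.** Put $\zeta=\hat u-u_0$. We have

$$G(k_u)-G(k_{u_0})=\int\!\!\int_0^{u(v)-u_0(v)}q(v,y)\,dy\,\mu(dv)\le-c\int(u-u_0)^2d\mu.$$

By bounded differences, $\sup|P_nk-Pk|\le3t$ except with probability $e^{-2nt^2}$. On this event $G(k_{\hat u})\ge G(k_{u_0})-6t$, which gives the first bound.

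For the second, choose a smooth $\chi$ equal to 1 on $[-\rho,\rho]$ and vanishing outside $(-2\rho,2\rho)$. Let $\phi$ leave $v$ and $S$ fixed and send $y$ to

$$y+t[\epsilon\psi(v)-y]\chi(y).$$

For small $t$ this map is increasing, has derivative $1+O(t)$, and moves points by $O(t)$. The first two conditions of (5.2) therefore imply (3.3).

Moreover $\phi$ carries the boundary $u$ to $(1-t)u+t(u_0+\epsilon\psi)$, which belongs to $\mathcal U$. For $u=\hat u$ the resulting change in $G$ is

$$t\int(\epsilon\psi-\zeta)\,q(v,\zeta)\,d\mu+O(t^2)=-t\epsilon\int\psi b\zeta\,d\mu+O\Big(t\int\zeta^2d\mu+t^2\Big).$$

Apply Lemma 1, and repeat the argument with $-\psi$. ∎

**THEOREM 5.** *Let $d\ge2$ and $\lambda>0$. Suppose that $A_0=\{f\ge\lambda\}$ is a convex body of volume $a$, that $f$ is three times continuously differentiable with nonzero gradient near $\partial A_0$, and that the principal curvatures of $\partial A_0$ are positive. Let $\hat A$ be a convex body of volume $a$ containing the most observations. Then the centroids $\hat x$ of $\hat A$ and $\tilde x$ of $A_0$ satisfy*

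$$\hat x-\tilde x=O_p\big(n^{-1/3}+n^{-2/(d+1)}\big). \tag{5.5}$$

*The same is true if $\hat A$ maximizes the excess mass $P_n(A)-\lambda|A|$ over compact convex sets.*

**PROOF.** The convergence $P_n(A)\to P(A)$ is almost surely uniform over convex sets [18]. In either case, therefore, the integral of $|f-\lambda|$ over the symmetric difference of $\hat A$ and $A_0$ tends to zero. Since $f\ne\lambda$ just inside and just outside $\partial A_0$, convexity implies that $\hat A\to A_0$ in the Hausdorff metric.

Place the origin inside $A_0$. For a point $z$, use the coordinates $v=z/|z|$ and $w=|z|^d/d$. Lebesgue measure becomes $\mu(dv)\,dw$, where $\mu$ is surface measure on the sphere. A convex body about the origin becomes $\{w\le u(v)\}$, and its volume is $\int u\,d\mu$.

Consider first the case of fixed volume. Take $S=1$, and let $\mathcal U$ consist of the convex bodies of volume $a$ with $|u-u_0|\le\rho$. For small $\rho$, (5.2) holds with $b$ positive and twice continuously differentiable. With probability tending to one, $\hat A$ belongs to $\mathcal U$ and maximizes (5.1). The members of $\mathcal U$ differ only where $f$ is bounded, so (1.3) shows that $\Delta_n$ is at most of the order in (5.5).

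We claim that, for small $\rho$, every twice continuously differentiable $\psi$ with $\int\psi\,d\mu=0$ is admissible. The operation (5.3) preserves the volume. It also preserves the bound $|u-u_0|\le\rho$ if $\epsilon|\psi|\le\rho$. It remains to check convexity.

Let $p_0$, $p$ and $p_1$ be the gauge functions of the bodies given by $u_0$, $u$ and $u_0\pm\epsilon\psi$. The new body has gauge $m(p,p_1)$, where

$$m(\xi,\eta)=[(1-t)\xi^{-d}+t\eta^{-d}]^{-1/d}.$$

By approximation we may suppose that $p$ is smooth away from the origin. Take a unit vector $z$ and a unit direction $e$ perpendicular to it. Since $m$ is homogeneous of degree one, at $z$ we have

$$\partial_e^2m(p,p_1)=m_\xi\,\partial_e^2p+m_\eta\,\partial_e^2p_1+m_{\xi\xi}\Big(\partial_ep-\frac p{p_1}\partial_ep_1\Big)^2. \tag{5.6}$$

Here $m_\xi\ge0$, $m_\eta\ge ct$ and $|m_{\xi\xi}|\le Ct$. The first term is nonnegative. By positive curvature, the second is at least $ct$ when $\epsilon$ is small. A convex function which is uniformly close to the smooth function $p_0$ near the sphere has its gradient close to that of $p_0$ on the sphere. So the square in the third term is as small as we please when $\rho$ and $\epsilon$ are small.

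Thus (5.6) is nonnegative. The Hessian of a function homogeneous of degree one annihilates the radial direction, so the new gauge is convex. This proves the claim.

Let $z(v)$ be the point of $\partial A_0$ in direction $v$, and put $\zeta=\hat u-u_0$. Then

$$\int_{\hat A}z\,dz-\int_{A_0}z\,dz=\int z(v)\zeta(v)\,d\mu+O\Big(\int\zeta^2d\mu\Big). \tag{5.7}$$

Choose the constant $c_j$ so that $\psi_j=(z_j-c_j)/b$ has integral zero. Since $\int\zeta\,d\mu=0$, the $j$th coordinate of the leading term equals $\int\psi_jb\zeta\,d\mu$. Theorem 4 now gives (5.5).

For the excess mass estimator, omit the volume constraint from $\mathcal U$. Every twice continuously differentiable $\psi$ is then admissible. Apply Theorem 4 to $z_j/b$ and to $1/b$, which control the first moments and the volume. ∎

## 6. Miscellaneous remarks

We first consider how far the bounds can be improved. The term $n^{-1/3}$ in Theorem 2 is attained by a single interval [6]. The cubic exponent in (3.8) also agrees with the tail of Chernoff's limit distribution [10]. The next result shows that the term $\Delta_n$ cannot be dropped from Theorem 4, and that the change at dimension five is real.

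**THEOREM 6.** *Let $d\ge5$, and fix a measurable rule for choosing $\hat A$ among the best convex bodies of volume $a=2^d$. There is a density satisfying the conditions of Theorem 5 for which $\hat x-\tilde x$ is not $o_p(n^{-2/(d+1)})$.*

**PROOF.** Put $\gamma_n=n^{-2/(d+1)}$. We tilt a nearly uniform density so that its level set changes from almost a cube to a ball. The ball gives more opportunity to overfit the sample, and this forces a bias in the centroid somewhere along the way.

Fix a small $\delta>0$. Let $\varphi$ be the convolution of

$$\max(\|z\|_\infty,\ |z|^2-4d)+\eta|z|^2$$

with a smooth radial probability density supported in a ball of radius $\eta$. Then $\varphi$ is smooth and has positive definite Hessian. Let $A_s$ be the sublevel set of $\varphi(z)-sz_1$ with volume $a$. For small $\eta$, the boundary of $A_0$ lies within $\delta$ of that of $[-1,1]^d$.

For large $|z|$, $\varphi$ equals $(1+\eta)|z|^2$ plus a constant. Hence $A_{s_1}$ is a ball for some large $s_1$. Let $\Omega$ be a cube centered at the origin which contains a neighborhood of all the $A_s$, $0\le s\le s_1$. Both $s_1$ and $\Omega$ can be chosen independently of $\delta$.

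Let $\bar\varphi$ be the average of $\varphi$ over $\Omega$, and define

$$f_s(z)=|\Omega|^{-1}\{1-\epsilon[\varphi(z)-\bar\varphi-sz_1]\}\qquad\text{for }z\in\Omega, \tag{6.1}$$

with $f_s=0$ elsewhere. For small $\epsilon>0$ we have $\frac12\le|\Omega|f_s\le2$ on $\Omega$, and $f_s$ satisfies the conditions of Theorem 5 with level set $A_s$.

Write $P_s$ and $E_s$ for probability and expectation under $f_s$. Let $M_n$ be the maximal count, and put

$$R_n(s)=n^{-1}E_sM_n-P_s(A_s).$$

The constants in (6.2)–(6.4) below do not depend on $\delta$ or $\epsilon$, although the required size of $n$ may.

*The value at $s=0$.* The supremum of $|P_n-P_0|$ over convex sets is concentrated by bounded differences. So, except with exponentially small probability, $\hat A$ and $A_0$ differ only in the shell $1-2\delta\le\|z\|_\infty\le1+2\delta$. Also

$$P_n(\hat A)-P_n(A_0)\le(P_n-P_0)(\hat A)-(P_n-P_0)(A_0).$$

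Divide the shell into $2d$ boxes of volume $O(\delta)$. Condition on the number $N$ of observations in a box, and map the box affinely onto a unit cube. By (1.3), the largest discrepancy in count over its convex subsets has conditional expectation at most $CN^{(d-1)/(d+1)}$. The fluctuation of $N$ adds at most $\sqrt n=o(n\gamma_n)$ in expectation. Thus for large $n$,

$$R_n(0)\le C\delta^{(d-1)/(d+1)}\gamma_n. \tag{6.2}$$

*The value at $s=s_1$.* A cap of volume $1/n$ on a ball of fixed size has height of order $\gamma_n$ and radius of order $\gamma_n^{1/2}$. For some integer $l$ of order $n\gamma_n$, we can therefore find $2l$ disjoint such caps on the ball of volume $a+l/n$ concentric with $A_{s_1}$. Group them in pairs.

Removing one cap from each pair leaves a convex body of volume $a$ within distance $O(\gamma_n)$ of $A_{s_1}$. Its probability is $P_{s_1}(A_{s_1})-O(\gamma_n^2)$. Compare removing a cap at random from each pair with removing the cap which holds fewer observations. For a pair with counts $N$ and $N'$, the second choice gains $\frac12E|N-N'|\ge c$ in expected count. Hence for large $n$,

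$$R_n(s_1)\ge c\gamma_n. \tag{6.3}$$

*The derivative.* Let $\hat A_{n-1}$ be the estimate based on $n-1$ observations. Let $U(z)$ be the increase in their maximal count when a point is added at $z$. Then $U\ge1_{\hat A_{n-1}}$.

Deleting an observation at random shows that $E_sM_n/n\le E_sM_{n-1}/(n-1)$. Therefore

$$E_s\int(U-1_{\hat A_{n-1}})f_s=E_sM_n-E_sM_{n-1}-E_sP_s(\hat A_{n-1})\le E_s(P_{n-1}-P_s)(\hat A_{n-1})\le C\gamma_n .$$

Put $\dot f=\partial f_s/\partial s$, which equals $\epsilon z_1/|\Omega|$ on $\Omega$ and has integral zero. Differentiating the joint density gives $\partial_s(E_sM_n/n)=E_s\int U\dot f$. Since $A_s$ is the unique maximizer of $P_s$ at volume $a$, we also have $\partial_s[P_s(A_s)]=\int_{A_s}\dot f$. Thus

$$R_n'(s)\le\frac{\epsilon}{|\Omega|}E_sT_{n-1}+C\epsilon\gamma_n,\qquad\text{where}\quad T_n=\int_{\hat A_n\cap\Omega}z_1\,dz-\int_{A_s}z_1\,dz. \tag{6.4}$$

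*Conclusion.* Choose $\delta$ and $\epsilon$ small. Then (6.2)–(6.4) imply

$$\liminf_{n\to\infty}\ \gamma_n^{-1}\int_0^{s_1}E_sT_n\,ds>0. \tag{6.5}$$

By compactness, the constants in the proof of Theorem 5 are uniform in $s$. Its restriction to $\mathcal U$ fails with exponentially small probability, as above. So (5.4) and (5.7) give

$$P_s\{|T_n|>Ct\}\le Ce^{-nt^3}\qquad\text{for }C\gamma_n\le t\le t_0.$$

Since $T_n$ is bounded and $n\gamma_n^3\ge1$ for $d\ge5$, the second moments of $T_n/\gamma_n$ are bounded uniformly in $n$ and $s$. If $T_n$ were $o_p(\gamma_n)$ for every $s$, dominated convergence would contradict (6.5). Finally, $T_n=a(\hat x_1-\tilde x_1)$ with probability tending to one. ∎

For convex windows with $d\le4$, we claim only the upper bound (5.5).

Theorem 4 has uses beyond the mode. With $\lambda=0$, (5.1) is Manski's maximum score criterion [14]. Let $V=(V_1,V_2)$ have distribution $\mu$, with $V_1$ a bounded vector. Consider the partially linear boundaries

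$$u(V)=\beta\cdot V_1+h(V_2),$$

where $h$ ranges over a bounded convex family $\mathcal H$, and $\beta$ ranges over a compact convex set with the true value $\beta_0$ in its interior. Assume (5.2), and put

$$m(V_2)=\frac{E(bV_1\mid V_2)}{E(b\mid V_2)},\qquad\Sigma=E[b\,(V_1-m)(V_1-m)^{T}].$$

Suppose that $\Sigma$ is nonsingular and that the true function $h_0$ satisfies $h_0\pm\epsilon m_j\in\mathcal H$ for each $j$ and some $\epsilon>0$. Then the coordinates of $V_1-m$ are admissible directions, and

$$\int(V_1-m)\,b\,(\hat u-u_0)\,d\mu=\Sigma(\hat\beta-\beta_0).$$

If $\Delta_n\to0$, Theorem 4 therefore gives

$$\hat\beta-\beta_0=O_p(n^{-1/3}+\Delta_n). \tag{6.6}$$

When $\mathcal H$ is a Hölder ball of order $\nu$ on $[0,1]^l$, we have $\kappa=l/\nu$ in (1.3). Under the stated conditions the unsmoothed maximum score estimator of $\beta$ thus has error $O_p(n^{-1/3})$ whenever $\nu\ge l/2$. This is the rate found in [13] when there is no unknown function.
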